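# How random must a multivariate rank be: a sharp bound and a copula remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate quantile can be defined as a Markov morphism from an atomless reference law to the law under study, the rank being the reverse morphism. On the real line, this pair depends continuously on the law, and the rank is random only at atoms. We determine how much randomization is needed in $\mathbb R^d$.

The first part (sections 1 to 3) treats arbitrary quantile rules for which the joint law of rank and observation is weakly continuous on the atomless laws. For any $m<d$ bounded rank scores, we find a law of dimension at least $d-m$ under which the conditional mean of the scores, given the observation, is constant. In particular, for some atomless law an observation has at least $d$ possible ranks, and two statisticians agree on its rank with probability at most $1/d$. Both bounds are attained by a Monge quantile with a Cantor reference measure. On the laws which vanish on sets of finite $(k-1)$-dimensional measure, the exact answer is $d-k+1$.

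The second part (section 4) shows that a copula step removes all randomization for laws with continuous marginals. We construct singular univariate laws such that Brenier's theorem holds for every coupling of them. Standardizing the marginals to these laws gives a copula-Monge quantile which is invertible for every copula, equivariant under strictly increasing marginal transformations, and strongly consistent for every law. Two auxiliary proofs are given in section 5.

## 1 Ranks as Markov morphisms: the question of randomization

**Notation**

- Spaces of probability laws carry the weak topology. We write $f\#P$ for an image measure, $P(a)=\int a\,dP$, $B(x,r)$ for an open Euclidean ball, and $I=[0,1]^d$.
- The reference law $P^S$ is an atomless law on a Polish space $\mathcal S$. The main example is the spherical uniform law on the unit ball of $\mathbb R^d$, whose radius and direction are independent and uniform.
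- For $1\le k\le d$, $\mathcal P_k$ is the set of laws on $\mathbb R^d$ which vanish on all Borel sets of finite $(k-1)$-dimensional Hausdorff measure. Thus $\mathcal P_1$ is the set of atomless laws, and $\mathcal P_d$ contains the absolutely continuous laws.
- With $c_d=(2d)^{2d}$, $\mathcal K_k$ is the set of laws $P$ on $I$ such that
$$P(B(x,r))\le c_d\,r^k\qquad\text{for all }x\text{ and }r>0.$$
It is convex and compact, and $\mathcal K_k\subset\mathcal P_k$ by the mass distribution principle.

### 1.1 Quantile rules

Let $X$ be a real random variable with c.d.f. $F$, and let $V$ be an independent uniform variable. Put $F(x,v)=F(x-)+v(F(x)-F(x-))$. Then $U=F(X,V)$ is uniform and $F^{-1}(U)=X$ a.s., see [17]. The joint law of $(U,X)$ is a continuous function of the law of $X$, and the randomizer $V$ is used only when $X$ falls on an atom.

Faugeras and Rüschendorf [8] extend this picture to $\mathbb R^d$ by treating quantile and rank as Markov kernels. They require the kernels to be mutually inverse, equivariant under monotone transformations of the marginals, and compatible with weak convergence. In their section 4.1 they argue that randomization should be as small as possible, since it lets two statisticians draw different conclusions from the same data. Our aim is to find how small it can be.

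**Definition 1.1.** A *quantile rule* on a class $\mathcal C$ of laws on $\mathbb R^d$ assigns to each $P\in\mathcal C$ a law
$$\pi_P(ds,dx)=P^S(ds)\,\mathcal Q_P(s,dx)=P(dx)\,\mathcal R_P(x,ds)$$
on $\mathcal S\times\mathbb R^d$ with marginals $P^S$ and $P$. The kernels $\mathcal Q_P$ and $\mathcal R_P$ are the *quantile* and *rank morphisms*. The rule is *continuous* on $\mathcal C$ if $P\mapsto\pi_P$ is weakly continuous on $\mathcal C$.

No optimality, monotonicity or symmetry is assumed. We shall use the following fact several times. If finite measures $\pi_n$ converge weakly to $\pi$, and their first marginals are bounded above by $P^S$, then
$$\int h(s)a(x)\,d\pi_n\to\int h(s)a(x)\,d\pi \tag{1}$$
for bounded Borel $h$ and bounded continuous $a$. To see this, approximate $h$ in $L^1(P^S)$ by bounded continuous functions.

When the quantile morphisms are maps $Q_P$, continuity means that $P_n\to P$ implies $Q_{P_n}\to Q_P$ in $P^S$-probability. For the nontrivial direction, expand $\int(a\circ Q_{P_n}-a\circ Q_P)^2dP^S$ and use (1) with $h=a\circ Q_P$. Continuity is therefore the familiar property that convergence in distribution implies convergence in quantile. This is how we read the topological axiom of [8].

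**Definition 1.2.** For a given rule, the *multiplicity* $N(P)$ is the least integer $N$ such that $\mathcal R_P(x,\cdot)$ is carried by at most $N$ points for $P$-a.e. $x$. It is infinite if there is no such integer. The *reproducibility* $\rho(P)$ is the probability that $S=S'$, where $X\sim P$ and, given $X$, the ranks $S,S'$ are drawn independently from $\mathcal R_P(X,\cdot)$.

By the Cauchy–Schwarz inequality,
$$\rho(P)\ge 1/N(P). \tag{2}$$
The rank is a function of the observation exactly when $N(P)=1$.

### 1.2 Earlier work

Continuous rules whose quantile morphisms are maps exist on every Polish space, by Blackwell and Dubins [2]. Their theorem says nothing about the reverse morphism.

The Monge quantiles of [6, 11] have deterministic ranks on $\mathcal P_d$, by the theorems of Brenier [3] and McCann [14]. Gigli [9] identified the exact condition on a law under which quadratic optimal transport from it, to any target, is given by a map. The construction of [8] first passes to the copula and then applies a Monge map; see also [7]. It is analysed in [8] for absolutely continuous laws and for discrete laws. At the comonotone copula with $d\ge2$, its rank is spread over a whole hyperplane section of the ball, so that $N=\infty$ and $\rho=0$.

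These results concern particular constructions, and leave open whether another one could keep the univariate behaviour. For families of atomless measures which are continuous in total variation, sets of prescribed mass can be selected continuously [4]. That topology is too strong for empirical measures. Lavenant and Savaré [13] show by examples that a continuous transformation of laws need not have a continuous representation by transport maps. Topological bounds on reproducibility are also known in learning theory [5]. To our knowledge, no lower bound on the randomization of an arbitrary quantile rule has been given.

### 1.3 A summary of the results

- For every rule continuous on $\mathcal K_{d-m}$, where $1\le m\le d-1$, and for any $m$ bounded scores, there is a law in $\mathcal K_{d-m}$ at which the expected scores do not depend on the observation (theorem 2.5). A finite-sample version needs no continuity assumption (corollary 2.3).
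- Over the rules continuous on $\mathcal P_k$,
$$\min_{\text{rules}}\ \max_{P\in\mathcal P_k}N(P)=d-k+1,\qquad \max_{\text{rules}}\ \min_{P\in\mathcal P_k}\rho(P)=\frac1{d-k+1}.$$
One rule is optimal for all $k$ (theorem 3.3). In particular, a continuous rule with deterministic ranks exists on $\mathcal P_k$ only for $k=d$. The dimension threshold in McCann's theorem thus binds every continuous construction.
- On the laws with continuous marginals, an arbitrarily small change in the marginal standardization of [8] removes all randomization (theorems 4.1 and 4.2).

## 2 Randomization as a necessity: the topological view

Throughout this section, $1\le m\le d-1$.

### 2.1 Samples on which all scores are tied

The next proposition adapts the Borsuk–Ulam argument and the thin convex partitions in Gromov's proof of the waist inequality [10, 15]. There, a fixed function is evaluated at the centres of the cells. We use the observation that the function may itself depend on the whole set of centres.

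**Proposition 2.1.** *There are numbers $\delta_q\to0$, depending only on $d$ and $m$, with the following property. Let $n=2^q$, $q\ge1$, and let $\Phi=(\Phi_1,\dots,\Phi_n):I^n\to(\mathbb R^m)^n$ be continuous and commute with permutations of the $n$ indices. Then there is a sample $\mathbf x=(x_1,\dots,x_n)$ such that $\Phi_1(\mathbf x)=\dots=\Phi_n(\mathbf x)$ and*
$$\min_{i\ne j}|x_i-x_j|\ge\frac1{c_d\,n},\qquad \frac1n\,\mathrm{card}\{i:x_i\in B(z,r)\}\le c_d\,r^{d-m}\quad(z\in\mathbb R^d,\ r\ge\delta_q). \tag{3}$$

The sample will consist of the centroids of a partition of $I$. Let $E_0,E_1,\dots$ run periodically through the $p=\binom d{m+1}$ coordinate subspaces of dimension $m+1$. Let $W$ be the set of words of length less than $q$ in the letters $+,-$. These are the $n-1$ inner nodes of a binary tree whose $n$ leaves are the words of length $q$. Put
$$\Omega=\{\omega=(u_w)_{w\in W}:\ u_w\in E_{|w|},\ |u_w|=1\}.$$
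This is a product of $n-1$ spheres of dimension $m$.

Given $\omega$, start from $D_\emptyset=I$. Cut $D_w$ by the unique hyperplane orthogonal to $u_w$ which halves its volume. Let $D_{w+}$ be the half towards which $u_w$ points, and $D_{w-}$ the other half. For each leaf $v$, let $x_v(\omega)$ be the centroid of $D_v$.

**Lemma 2.2.** *There are numbers $\delta_q\to0$, depending only on $d$ and $m$, such that $\mathbf x(\omega)=(x_v(\omega))_v$ satisfies (3) for every $\omega\in\Omega$.*

The lemma is proved in the appendix.

*Proof of proposition 2.1.*

- Step one: symmetries.

  Let $\Gamma$ be the automorphism group of the rooted tree. It has order $2^{n-1}$. For $\gamma\in\Gamma$ and $w\in W$, put $\varepsilon(\gamma,w)=1$ if $\gamma(w+)=\gamma(w)+$, and $\varepsilon(\gamma,w)=-1$ otherwise. Let $\Gamma$ act on both $\Omega$ and $(\mathbb R^m)^W$ by
  $$(\gamma u)_{\gamma(w)}=\varepsilon(\gamma,w)\,u_w.$$
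  The action on $\Omega$ is free. Indeed, if $\gamma\neq\mathrm{id}$, a shortest word $w$ with $\varepsilon(\gamma,w)=-1$ is fixed by $\gamma$, and $(\gamma u)_w=-u_w$.

  By induction on the depth, $D_{\gamma(w)}(\gamma\omega)=D_w(\omega)$. Since the halving hyperplanes are unique, the same induction shows that the indicator of each cell is a continuous $L^1$-valued function of $\omega$. Hence $\mathbf x(\omega)$ is continuous. Index the components of $\Phi$ by the leaves and set
  $$\Delta_w(\omega)=\sum_{v\text{ starting with }w+}\Phi_v(\mathbf x(\omega))-\sum_{v\text{ starting with }w-}\Phi_v(\mathbf x(\omega)).$$
  Then $\Delta:\Omega\to(\mathbb R^m)^W$ is continuous and $\Gamma$-equivariant.

- Step two: every continuous equivariant map has a zero.

  Such maps are the sections of the vector bundle $(\Omega\times(\mathbb R^m)^W)/\Gamma$ over the closed manifold $\Omega/\Gamma$. The rank of the bundle and the dimension of the base both equal $m(n-1)$.

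  Consider the section which deletes the last of the $m+1$ coordinates of each $u_w$. It has $2^{n-1}$ zeros in $\Omega$. They are nondegenerate and form a single orbit. So the bundle has a section with exactly one zero, and this zero is transversal. Its Euler number modulo 2 is therefore one, and every continuous section vanishes somewhere.

- Step three: conclusion.

  At a zero of $\Delta$, the sum of the $\Phi_v$ below any node is shared equally between its two children. Hence all the $\Phi_v$ are equal, and lemma 2.2 gives (3). $\square$

Call *labelling* a Borel map, defined for Lebesgue-almost every sample in $(\mathbb R^d)^n$, which commutes with permutations and gives the label $j\in\{0,\dots,m\}$ to exactly $n_j$ of the observations. For example, any partition of the grid of the center-outward ranks of [11] into $m+1$ parts defines a labelling.

**Corollary 2.3.** *Let $n=2^q$ and $\epsilon>0$. For every labelling there is a sample in $I^n$ which satisfies (3) and has the following property. After independent $\mathcal N(0,\epsilon^2\mathrm{Id})$ errors are added to the observations, each observation receives the label $j$ with probability exactly $n_j/n$, for every $j$.*

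*Proof.* Let $\Phi_i(\mathbf x)$ be the vector of probabilities that the $i$-th perturbed observation receives the labels $1,\dots,m$. It is continuous, being the Gaussian convolution of a bounded function. Moreover $\sum_i\Phi_i=(n_1,\dots,n_m)$. Apply proposition 2.1. $\square$

For instance, take any method of selecting the central half of a sample in dimension $d\ge2$, and any error level $\epsilon$, however small compared with the spacing in (3). On some sample, two independent measurements lead to selections which disagree, on average, on half of the observations. On the line, ranks are unchanged by errors smaller than half the spacing.

### 2.2 Laws at which the rank scores are uninformative

**Lemma 2.4.** *Let $f:\mathcal K_{d-m}\times I\to\mathbb R^m$ be continuous. There is $\mu\in\mathcal K_{d-m}$ such that $f(\mu,\cdot)$ is constant on the support of $\mu$.*

*Proof.* By Tietze's theorem, extend $f$ continuously to the compact space of all pairs $(\mu,x)$, with $\mu$ a law on $I$ and $x\in I$. Apply proposition 2.1 to
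$$\Phi_i(\mathbf x)=f\Big(\frac1n\sum_j\delta_{x_j},\,x_i\Big).$$
For each $q$ we obtain an empirical measure $\mu_q$ and a vector $y_q$ with $\int|f(\mu_q,x)-y_q|\,\mu_q(dx)=0$. Along a subsequence, $\mu_q\to\mu$ and $y_q\to y$. By (3) and the portmanteau theorem, $\mu\in\mathcal K_{d-m}$. By uniform continuity of $f$, $\int|f(\mu,x)-y|\,\mu(dx)=0$. $\square$

A rank morphism need not be continuous in $x$, and it is only defined almost everywhere. We therefore apply the lemma to local averages of it.

**Theorem 2.5.** *Let $1\le m\le d-1$, and let $h:\mathcal S\to\mathbb R^m$ be bounded and Borel.*

*i) For every rule continuous on $\mathcal K_{d-m}$, there is $P\in\mathcal K_{d-m}$ such that*
$$\int h(s)\,\mathcal R_P(x,ds)=P^S(h)\qquad\text{for }P\text{-a.e. }x.$$

*ii) More generally, fix a law $P_0$ on $\mathbb R^d$ and $0<\eta\le1$, and put $P_\mu=(1-\eta)P_0+\eta\mu$. Suppose that the rule is continuous on $\{P_\mu:\mu\in\mathcal K_{d-m}\}$. Then there are $\mu\in\mathcal K_{d-m}$, $y\in\mathbb R^m$ and a Markov kernel $\mathcal R'$ such that*
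$$\eta\,\mu(dx)\,\mathcal R'(x,ds)\le\pi_{P_\mu}(ds,dx),\qquad \int h(s)\,\mathcal R'(x,ds)=y\quad\text{for }\mu\text{-a.e. }x.$$

*Proof.* If $\eta=1$, the inequality in ii) compares two probability measures, so it is an equality, and integration gives $y=P^S(h)$. It therefore suffices to prove ii).

- Step one: local averages.

  Fix $\delta>0$. Choose nonzero continuous functions $a_1,\dots,a_J\ge0$ on $\mathbb R^d$ with supports of diameter at most $\delta$, such that $\sum a_i\le1$ everywhere and $\sum a_i=1$ on $I$. Put
  $$w_i(\mu)=\frac1{P_\mu(a_i)+\delta/J},\qquad M_i(\mu)=\int h(s)a_i(x)\,d\pi_{P_\mu},$$
  $$f(\mu,x)=\sum_i a_i(x)\,w_i(\mu)\,M_i(\mu).$$
  By (1), $f$ is continuous, and $|w_iM_i|\le\|h\|_\infty$. Lemma 2.4 gives $\mu_\delta\in\mathcal K_{d-m}$ and $y_\delta$, with $|y_\delta|\le\|h\|_\infty$, such that $f(\mu_\delta,\cdot)=y_\delta$ on the support of $\mu_\delta$.

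- Step two: an approximate solution.

  With $w_i$ and $M_i$ evaluated at $\mu_\delta$, define
  $$\pi'_\delta(ds,dx)=\sum_i\eta\,\mu_\delta(a_i)\,w_i\,a_i(x)\ \pi_{P_{\mu_\delta}}(ds,dx).$$
  Since $\eta\mu_\delta(a_i)w_i\le1$, we have $\pi'_\delta\le\pi_{P_{\mu_\delta}}$. For the same reason,
  $$0\le\sum_i\eta\,\mu_\delta(a_i)\big(1-w_iP_{\mu_\delta}(a_i)\big)=\frac\delta J\sum_i\eta\,\mu_\delta(a_i)\,w_i\le\delta.$$
  Let $b$ be bounded and Lipschitz on $\mathbb R^d$, and pick $z_i$ in the support of $a_i$. Replacing $b$ by $b(z_i)$ on that support, we get
  $$\int b(x)\,d\pi'_\delta=\sum_i\eta\,\mu_\delta(a_i)\,w_iP_{\mu_\delta}(a_i)\,b(z_i)+O(\delta)=\eta\,\mu_\delta(b)+O(\delta), \tag{4}$$
  $$\begin{aligned}\int h(s)b(x)\,d\pi'_\delta&=\sum_i\eta\,\mu_\delta(a_i)\,w_iM_i\,b(z_i)+O(\delta)\\&=\eta\int b(x)f(\mu_\delta,x)\,\mu_\delta(dx)+O(\delta)=\eta\,y_\delta\,\mu_\delta(b)+O(\delta).\end{aligned} \tag{5}$$
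  The implied constants depend only on $b$ and $\|h\|_\infty$.

- Step three: passage to the limit.

  Let $\delta\to0$ along a sequence for which $\mu_\delta\to\mu\in\mathcal K_{d-m}$ and $y_\delta\to y$. Then $\pi_{P_{\mu_\delta}}\to\pi_{P_\mu}$, so the measures $\pi'_\delta$ are tight. Along a further subsequence they converge to a measure $\pi'\le\pi_{P_\mu}$.

  By (4), the second marginal of $\pi'$ is $\eta\mu$, so we can write $\pi'=\eta\,\mu(dx)\,\mathcal R'(x,ds)$. By (1) and (5), $\int h(s)b(x)\,d\pi'=\eta\,y\,\mu(b)$ for all bounded Lipschitz $b$. This is the assertion. $\square$

**Remark 1.** Take the spherical reference, and let $h$ be the indicator of the ball of radius $\tau\in(0,1)$. For every rule continuous on $\mathcal K_{d-1}$, there is a law in $\mathcal K_{d-1}$ under which membership in the depth region of content $\tau$ is independent of the observation. It is decided by the randomizer alone.

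**Remark 2.** The restriction $m\le d-1$ is needed. Take the Monge rule with spherical reference, $h(s)=s$, and a compactly supported $P$. If $E[S\mid X]$ is constant, the independent coupling has the same quadratic cost as the optimal one. The optimal coupling is unique and makes $X$ a function of $S$, so $P$ is then a Dirac mass.

## 3 The exact amount of randomization: the mass transportation view

### 3.1 Spanning measures

A unit vector $v$ is *tangent* to $A\subset\mathbb R^d$ at $x\in A$ if there are points $x_n\in A\setminus\{x\}$ with $x_n\to x$ and $(x_n-x)/|x_n-x|\to v$.

**Definition 3.1.** A law $\nu$ on $\mathbb R^d$ is *spanning* if, for every Borel set $A$ and for $\nu$-a.e. $x\in A$, the vectors tangent to $A$ at $x$ span $\mathbb R^d$ linearly.

The next lemma is a form of the tangent cone estimate of Alberti, Ambrosio and Cannarsa [1]. We include its short proof.

**Lemma 3.2.** *If $\nu$ is spanning, every convex function $\varphi:\mathbb R^d\to\mathbb R$ is differentiable $\nu$-a.e.*

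*Proof.* For $j\ge1$ and rational $\alpha>0$, let $Z_{j,\alpha}$ be the set of $x$ such that $\partial\varphi(x)$ contains a $j$-dimensional disc of radius $\alpha$. This set is closed, because $\partial\varphi$ is locally bounded and has a closed graph. The countably many Borel sets $A=Z_{j,\alpha}\setminus\bigcup_\beta Z_{j+1,\beta}$ cover the points of non-differentiability. On such a set, $\partial\varphi(x)$ has dimension exactly $j$.

Let $v$ be tangent to $A$ at $x\in A$, along a sequence $x_n$. Along a subsequence, discs of radius $\alpha$ in $\partial\varphi(x_n)$ converge to a $j$-dimensional disc $D\subset\partial\varphi(x)$. Monotonicity of $\partial\varphi$ gives $\langle s-s',v\rangle\ge0$ for all $s\in D$ and $s'\in\partial\varphi(x)$.

Taking both points in $D$ shows that $v$ is orthogonal to $D-D$. Hence it is orthogonal to the $j$-dimensional space spanned by $\partial\varphi(x)-\partial\varphi(x)$, which does not depend on $v$. The tangent vectors thus fail to span $\mathbb R^d$ at every point of $A$, and $\nu(A)=0$. $\square$

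### 3.2 Main theorem

**Theorem 3.3.** *Let $d\ge1$, and let $P^S$ be any atomless reference law.*

*i) Let $1\le k\le d$. For every rule continuous on $\mathcal K_k$, there is $P\in\mathcal K_k$ with*
$$\rho(P)\le\frac1{d-k+1}\qquad\text{and}\qquad N(P)\ge d-k+1.$$

*ii) For every rule continuous on $\mathcal P_k$, the laws with $N(P)\ge d-k+1$ are dense in $\mathcal P_k$ for the total variation distance.*

*iii) There is a rule, continuous on the set of all laws on $\mathbb R^d$, whose quantile morphisms are maps and which satisfies, for every $k$ and every $P\in\mathcal P_k$,*
$$N(P)\le d-k+1\qquad\text{and}\qquad\rho(P)\ge\frac1{d-k+1}.$$

Part ii) uses the following general position lemma, which is proved in the appendix.

**Lemma 3.4.** *Let $v_1,\dots,v_M\in\mathbb R^m$ have coordinates which are jointly algebraically independent over $\mathbb Q$, and let $y\in\mathbb R^m$. Call a set $J\subset\{1,\dots,M\}$ admissible if $|J|\le m$ and $y$ is a convex combination of $(v_i)_{i\in J}$ with positive weights. Then the union of the admissible sets has at most $m^2$ elements.*

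*Proof of theorem 3.3.* Parts i) and ii) are trivial for $k=d$, so in the first two steps let $m=d-k\ge1$. The facts (M1)–(M4) on mass transportation and convex functions are recalled in section 5.3.

- Step one: proof of i).

  Partition $\mathcal S$ into Borel sets $A_0,\dots,A_m$ of equal mass. Apply theorem 2.5 i) to $h=(1_{A_1},\dots,1_{A_m})$. For the resulting $P$, we have $\mathcal R_P(x,A_j)=1/(m+1)$ for all $j$ and $P$-a.e. $x$. Two conditionally independent ranks fall in the same set with probability $1/(m+1)$. Hence $\rho(P)\le1/(m+1)$, and (2) gives $N(P)\ge m+1$.

- Step two: proof of ii).

  Let $P_0\in\mathcal P_k$ and $0<\eta\le1$. Partition $\mathcal S$ into $M>m^2/\eta$ cells of equal mass. Let $h$ take the value $v_i$ on the $i$-th cell, with the $v_i$ as in lemma 3.4. Take $\mu$, $y$ and $\mathcal R'$ from theorem 2.5 ii). The law $P_\mu$ belongs to $\mathcal P_k$ and is within $\eta$ of $P_0$ in total variation.

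  Suppose that $N(P_\mu)\le m$. The measure $\pi'=\eta\,\mu(dx)\,\mathcal R'(x,ds)$ has a density with respect to $\pi_{P_\mu}$. So for $\mu$-a.e. $x$, the law $\mathcal R'(x,\cdot)$ is absolutely continuous with respect to $\mathcal R_{P_\mu}(x,\cdot)$, and it charges at most $m$ cells. Since it gives $h$ the mean $y$, these cells form an admissible set.

  By lemma 3.4, the first marginal of $\pi'$ is carried by at most $m^2$ cells. It is also bounded above by $P^S$. Its mass is therefore at most $m^2/M<\eta$, a contradiction.

- Step three: a spanning measure in general position.

  Let $e_0,\dots,e_d$ be the vertices of a regular simplex, with $|e_i|=1/2$. Fix $0<\epsilon<1/4$ so small that any $d+1$ points, one from each closed ball $\bar B(e_i,\epsilon)$, are affinely independent. We construct closed balls $B_w=\bar B(z_w,r_w)$, indexed by words in $\{0,\dots,d\}$ and starting from the unit ball, such that:

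  (a) $B_{wi}\subset z_w+r_w\bar B(e_i,\epsilon)$;

  (b) any $d+1$ points lying in distinct balls of one generation are affinely independent.

  At each generation, choose all the new centres in general position in the interiors of the sets in (a). Then take the new radii small enough.

  Let $K$ be the resulting Cantor set, and let $\sigma$ be the law on $K$ with $\sigma(B_w)=(d+1)^{-|w|}$. It is atomless. By (b), any $d+1$ distinct points of $K$ are affinely independent.

  To see that $\sigma$ is spanning, let $A$ be Borel. By martingale convergence, for $\sigma$-a.e. $x\in A$ we have $\sigma(A\cap B_w)/\sigma(B_w)\to1$ along the balls containing $x$. Eventually all $d+1$ children of $B_w$ meet $A$. Pick one point of $A$ in each child, one of them being $x$, and rescale by $z\mapsto(z-z_w)/r_w$. Along a subsequence, $x$ lies in the child with a fixed index, and the rescaled points converge to affinely independent points by (a). This gives $d$ linearly independent tangent vectors at $x$.

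- Step four: proof of iii).

  Let $\iota:(\mathcal S,P^S)\to(K,\sigma)$ be an isomorphism modulo null sets; it exists because both are atomless standard probability spaces. Let $\chi(x)=x/\sqrt{1+|x|^2}$, a diffeomorphism of $\mathbb R^d$ onto the open unit ball.

  Given $P$, let $\psi,\varphi$ be the potentials in (M1) for the transport from $\sigma$ to $\chi\#P$. By lemma 3.2, the optimal plan is unique and is induced by $\nabla\psi$. Define
  $$Q_P=\chi^{-1}\circ\nabla\psi\circ\iota.$$
  By (M2), $P\mapsto Q_P$ is continuous for convergence in probability. So the rule is continuous on all laws.

  For $P$-a.e. $x$, the image of $\mathcal R_P(x,\cdot)$ under $\iota$ is carried by $K\cap\partial\varphi(\chi(x))$. If this set has at least $d-k+2$ points, then $\partial\varphi(\chi(x))$ has dimension at least $d-k+1$, by general position. By (M3), and because $\chi^{-1}$ is locally Lipschitz, the points $x$ where this happens lie in a set of $\sigma$-finite $(k-1)$-dimensional measure. That set is null for every $P\in\mathcal P_k$. Thus $N(P)\le d-k+1$, and (2) completes the proof. $\square$

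**Remark 3.** The exponent $d-m$ in theorem 2.5 cannot be raised. A law with $P(B(x,r))\le Cr^t$ for some $t>d-m$ lies in $\mathcal P_{d-m+1}$. Under the rule of part iii), its ranks take at most $m$ values, so they cannot be spread over $m+1$ cells.

## 4 Ranks without randomization: a copula and mass transportation construction

Theorem 3.3 excludes deterministic continuous ranks on the class of all atomless laws when $d\ge2$. We now turn to the laws with continuous marginals. This class contains every copula, including those carried by curves. In this section $d\ge2$, and $P^S$ is the spherical uniform law.

### 4.1 Marginals which regularize every copula

Fix an integer $L\ge0$. Put
$$n_0=L,\qquad n_\ell=(d+1)\,n_{\ell-1}+\ell\quad(\ell\ge1).$$
Assign the block of integers $\{n_{\ell-1}+1,\dots,n_\ell\}$ to the coordinate $j\equiv\ell\pmod d$. Let $J_j$ consist of $1,\dots,L$ together with all the blocks assigned to $j$.

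For $u\in[0,1)$, take the binary expansion which does not end in ones. Write its digits, in order, into the positions $J_j$, and put zeros in all other positions. Call the resulting number $T_j(u)$, and set $T_j(1)=1$. The map $T_j$ is strictly increasing, it is continuous outside the dyadic rationals, and
$$|T_j(u)-u|\le2^{-L}. \tag{6}$$
Let $\nu_j$ be the image of the uniform law under $T_j$. Its c.d.f. $H_j$ is continuous and satisfies $H_j\circ T_j=\mathrm{id}$. We write $\mathbf T$ and $\mathbf H$ for the corresponding coordinatewise maps.

**Theorem 4.1.** *Every law $\nu$ on $\mathbb R^d$ with marginals $\nu_1,\dots,\nu_d$ is spanning. Consequently, the quadratic optimal plan from $\nu$ to any compactly supported law is unique and is induced by the gradient of a convex function.*

*Proof.* Let $A$ be Borel. We may assume that $A\subset\mathbf T([0,1)^d)$, since this Borel set has full $\nu$-measure. Fix $j$ and let $\ell\equiv j\pmod d$.

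Partition $[0,1)^d$ into the $2^{dn_{\ell-1}}$ half-open dyadic cubes of side $2^{-n_{\ell-1}}$. Let $x,y\in A$ lie in the same cube, and let $i\ne j$. The digits of $x_i$ and $y_i$ in the $\ell$-th block vanish, so
$$|x_i-y_i|\le2^{-n_\ell}. \tag{7}$$

Call $x\in A$ *bad at level $\ell$* if every $y\in A$ in the same cube satisfies $|x_j-y_j|\le\ell\,2^{-n_\ell}$. The $j$-th coordinates of the bad points of one cube lie in an interval of length $\ell\,2^{-n_\ell}$. This interval meets at most $\ell+1$ half-open dyadic intervals of length $2^{-n_\ell}$, each of $\nu_j$-mass at most $2^{-(n_\ell-n_{\ell-1})}$. Summing over the cubes, the bad points lie in a Borel set of $\nu$-measure at most
$$(\ell+1)\,2^{(d+1)n_{\ell-1}-n_\ell}=(\ell+1)\,2^{-\ell}.$$
This bound uses only the $j$-th marginal of $\nu$.

By the Borel–Cantelli lemma, $\nu$-a.e. $x\in A$ is bad at only finitely many levels. At each remaining level $\ell\equiv j$, (7) gives a point $y\in A$ in the cube of $x$ with
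$$|y_j-x_j|>\ell\,|y_i-x_i|\qquad\text{for all }i\ne j.$$
Hence the $j$-th basis vector or its opposite is tangent to $A$ at $x$. This holds for every $j$, so $\nu$ is spanning. The last assertion follows from lemma 3.2 and (M1). $\square$

**Remark 4.** The comonotone coupling of $\nu_1,\dots,\nu_d$ is carried by a monotone curve, which has finite length. So theorem 4.1 does not follow from the usual assumption that $\nu$ vanishes on rectifiable hypersurfaces. No choice of marginals can enforce that assumption for all couplings.

### 4.2 The quantile morphism and its asymptotics

Let $P$ be any law on $\mathbb R^d$, with c.d.f. $F$ and marginal c.d.f.s $\mathbf G=(G_1,\dots,G_d)$. Let $X\sim P$, and let $V$ be uniform on $I$ and independent of $X$. The construction has three stages.

1. As in [8], form the copula representer $U=\mathbf G(X,V)$, where $U_j=G_j(X_j,V_j)$. It has uniform marginals, and $\mathbf G^{-1}(U)=X$ a.s.
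2. Put $Y=\mathbf T(U)$. Its law $\nu_P$ has marginals $\nu_1,\dots,\nu_d$.
3. Let $\psi_P,\varphi_P$ be the potentials in (M1) for the transport from $P^S$ to $\nu_P$, the two compact sets being the closed unit ball and $I$. Normalize them by $\psi_P(0)=0$.

The gradient of $\psi_P$ is determined Lebesgue-a.e. on the ball. So $\psi_P$ is unique on the ball, and $\varphi_P$ is unique on $\mathbb R^d$. Where a convex function is not differentiable, let $\nabla$ denote its subgradient of least norm. Define
$$Q_P=\mathbf G^{-1}\circ\mathbf H\circ\nabla\psi_P,\qquad R_P(x,v)=\nabla\varphi_P\big(\mathbf T(\mathbf G(x,v))\big).$$
Omitting the second stage gives the construction of [8].

**Theorem 4.2.** *For every $L\ge0$ and every law $P$ on $\mathbb R^d$, the following hold.*

*i) Inversion. The rank $S=R_P(X,V)$ has law $P^S$, and $Q_P(S)=X$ a.s. The value $R_P(x,v)$ depends on $v_j$ only if $x_j$ is an atom of the $j$-th marginal. If the marginals are continuous, $Q_P$ and $R_P$ are mutually inverse maps modulo null sets, and the nested depth regions $\{x:|R_P(x)|\le\tau\}$ have probability exactly $\tau$, for $0\le\tau\le1$.*

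*ii) Equivariance. If $\mathbf g(x)=(g_1(x_1),\dots,g_d(x_d))$ with each $g_j$ strictly increasing, then $R_{\mathbf g\#P}(\mathbf g(x),v)=R_P(x,v)$, and $Q_{\mathbf g\#P}=\mathbf g\circ Q_P$ holds $P^S$-a.e.*

*iii) Convergence. If the c.d.f.s $F_n$ of laws $P_n$ converge uniformly to $F$, then*
$$Q_{P_n}\to Q_P\quad P^S\text{-a.e.},\qquad R_{P_n}(X,V)\to R_P(X,V)\quad\text{a.s.}$$
*This applies whenever $P_n\to P$ weakly and $P$ has continuous marginals. For arbitrary $P$, it applies with probability one to the empirical measures of a stationary ergodic sample with marginal law $P$.*

*Moreover, let $Q_C$ be the Monge map from $P^S$ to the law of $U$, which is the map used in [8]. Then*
$$\sup_P\int\big|\mathbf H\circ\nabla\psi_P-Q_C\big|\,dP^S\longrightarrow0\qquad\text{as }L\to\infty. \tag{8}$$

*Proof.*

- Step one: inversion and equivariance.

  The function $\psi_P$ is differentiable $P^S$-a.e., since $P^S$ has a density. The function $\varphi_P$ is differentiable $\nu_P$-a.e., by theorem 4.1 and lemma 3.2. By (M1), $S=\nabla\varphi_P(Y)$ has law $P^S$ and $\nabla\psi_P(S)=Y$ a.s. Thus $Q_P(S)=\mathbf G^{-1}(U)=X$ a.s. The rest of i) follows, because $G_j(x_j,v_j)=G_j(x_j)$ unless $x_j$ is an atom, and $|S|$ is uniform.

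  Replacing $(P,x)$ by $(\mathbf g\#P,\mathbf g(x))$ does not change $\mathbf G(x,v)$. So it changes neither $\nu_P$ nor the rank. By i), $Q_{\mathbf g\#P}(S)=\mathbf g(X)=\mathbf g(Q_P(S))$ a.s., which proves ii).

- Step two: convergence of the copulas.

  Assume that $\|F_n-F\|_\infty\to0$. Then $\mathbf G_n(x,v)\to\mathbf G(x,v)$ uniformly. Let $C_n$ and $C$ be the c.d.f.s of the copula representers. For $u\in(0,1)^d$,
  $$C(u)=\int\prod_jw_j(x_j)\,P(dx),\qquad w_j(t)=\mathrm{Prob}\big(G_j(t,V_j)\le u_j\big),$$
  and similarly for $C_n$, with functions $w_{n,j}$.

  Each $w_{n,j}$ is nonincreasing with values in $[0,1]$. So $\prod_jw_{n,j}$ is a mixture of indicators of products of lower intervals of $\mathbb R$. Its integrals under $P_n$ and $P$ therefore differ by at most $\|F_n-F\|_\infty$.

  Also, $w_{n,j}(t)\to w_j(t)$ whenever $\mathrm{Prob}(G_j(t,V_j)=u_j)=0$. This holds for almost every $t$ under the $j$-th marginal of $P$, since $U_j$ is uniform. By dominated convergence, $C_n(u)\to C(u)$. As $\mathbf T$ is a.s. continuous at $U$, it follows that $\nu_{P_n}\to\nu_P$ weakly.

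- Step three: convergence of quantiles and ranks.

  By (M2), $\nabla\psi_{P_n}\to\nabla\psi_P$ in $P^S$-probability. The functions $\psi_{P_n}$ are $\sqrt d$-Lipschitz and vanish at $0$. By (M4), any uniform limit of a subsequence on the ball has gradient $\nabla\psi_P$ a.e., so it equals $\psi_P$. Hence $\psi_{P_n}\to\psi_P$ uniformly on the ball. By the formula in (M1), $\varphi_{P_n}\to\varphi_P$ uniformly on $\mathbb R^d$.

  Almost surely, $\mathbf T(\mathbf G_n(X,V))\to Y$ and $\varphi_P$ is differentiable at $Y$. So (M4) gives the convergence of the ranks.

  By (M4) again, $\mathbf H(\nabla\psi_{P_n}(S))\to U$ a.s. Almost surely, each $U_j$ is a continuity point of $G_j^{-1}$ in $(0,1)$. At such a point $u$, $u_n\to u$ implies $G_{n,j}^{-1}(u_n)\to G_j^{-1}(u)$. This gives the convergence of the quantiles.

  The two stated cases of uniform convergence are Pólya's theorem and the Glivenko–Cantelli theorem for stationary ergodic sequences.

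- Step four: proof of (8).

  By (M2), the Monge map from $P^S$ to a law on $I$ is a continuous $L^1(P^S)$-valued function of that law. The laws on $I$ form a compact space for the Wasserstein distance $W_1$, so this function is uniformly continuous. By (6), the laws of $U$ and $Y$ are within $\sqrt d\,2^{-L}$ in $W_1$, and $|\mathbf H(Y)-Y|\le\sqrt d\,2^{-L}$. Both bounds are uniform in $P$. $\square$

### 4.3 Discussion

1. The restrictions in theorem 4.2 ii) and iii) cannot simply be dropped. Suppose that a rule given by maps on all laws were equivariant under all continuous nondecreasing marginal transformations. Taking $\mathbf g(x)=(x_1,0,\dots,0)$ shows that the first coordinate of $Q_P$ depends only on the first marginal of $P$, and likewise for the other coordinates. Then $P$ would be determined by its marginals, which is false. Strict equivariance together with continuity on all laws leads to the same contradiction, by letting $\epsilon\to0$ in $(x_1,\epsilon x_2,\dots,\epsilon x_d)$.

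2. Theorems 3.3 and 4.2 explain the role of the copula step. For $d\ge2$, every rule on $\mathcal P_1$ must be randomized or discontinuous at some atomless law. The modified copula step confines both defects to laws with an atom in some marginal. These are the laws for which univariate ranks already need tie-breaking.

3. A deterministic continuous rule on the laws with continuous marginals could also be obtained by interleaving the binary digits of $U$ and ranking the resulting real number. This would abandon the center-outward geometry. Theorem 4.1 shows that the Monge step can be kept, and (8) shows that, on the copula scale, the quantile map can be kept uniformly close to that of [8].

4. The laws which force randomization in theorem 3.3 are in general not absolutely continuous, as the case $k=d$ shows. Corollary 2.3 describes how the obstruction appears in finite samples without ties. The positive results concern exact calibration, invertibility and consistency; we claim no rate of convergence for them.

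## 5 Appendix

### 5.1 Proof of lemma 2.2

We write $|\cdot|$ for volume in the appropriate dimension. Let $E$ be a coordinate subspace of dimension $m+1$, with orthogonal projection $\Pi$. Let $D$ be a convex body and $Z=D\cap\Pi^{-1}(z)$ a nonempty fibre.

The set $\frac12Z+\frac12D$ lies in $D$. It contains a translate of $\frac12Z$ above each point of $\frac12z+\frac12\Pi D$. Hence $|D|\ge2^{-d}|Z|\,|\Pi D|$. By Fubini's theorem, any convex subset $D'\subset D$ of half the volume then satisfies $|\Pi D'|\ge2^{-d-1}|\Pi D|$.

If $D$ is halved by a hyperplane whose normal lies in $E$, the projections of the two halves have disjoint interiors. So each has volume at most $\theta|\Pi D|$, where $\theta=1-2^{-d-1}$. Each of the $p$ subspaces is used at least $\lfloor q/p\rfloor$ times along every branch of the tree. Every leaf cell $D$ therefore satisfies
$$|\Pi D|\le\theta^{\lfloor q/p\rfloor}\qquad\text{for all }p\text{ coordinate projections.} \tag{9}$$

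Let $x$ be the centroid of a leaf cell $D$. By [12, theorem 4.1], there is an ellipsoid $\mathcal E$ centred at $0$ with
$$x+\mathcal E\subset D\subset x+d\,\mathcal E.$$
Let $a_1\ge\dots\ge a_d$ be its semi-axes. Then $2a_1\le\sqrt d$ and $|\mathcal E|\ge d^{-d}/n$. Since $|\mathcal E|\le\prod_i2a_i$, we get $2a_d\ge1/(c_dn)$. The cells have disjoint interiors, so the first bound in (3) follows.

The cell $D$ contains an $(m+1)$-dimensional disc of radius $a_{m+1}$. By the Cauchy–Binet formula, the squared volume of this disc is the sum of the squared volumes of its $p$ coordinate projections. Let $\kappa$ be the volume of the unit ball of $\mathbb R^{m+1}$. Then (9) gives
$$a_{m+1}\le\delta_q:=\big(\sqrt p\;\theta^{\lfloor q/p\rfloor}/\kappa\big)^{1/(m+1)}.$$

Let $\delta_q\le r\le\sqrt d$. Consider the open ellipsoid with centre $x$, the same axes as $\mathcal E$, and semi-axes $\min(a_i,r)$. It lies in $D\cap B(x,r)$, and at most $m$ axes have been shortened. Thus
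$$|D\cap B(x,r)|\ge(r/\sqrt d)^m\,|\mathcal E|\ge d^{-2d}\,r^m/n.$$
For the centroids lying in $B(z,r)$, these sets have disjoint interiors and lie in $B(z,2r)$, whose volume is at most $(4r)^d$. So there are at most $n\,4^dd^{2d}\,r^{d-m}=n\,c_d\,r^{d-m}$ such centroids. For $r>\sqrt d$ the bound is trivial. $\square$

### 5.2 Proof of lemma 3.4

Suppose that the union has more than $m^2$ elements. Then we can successively choose admissible sets $J_1,\dots,J_{m+1}$ and indices $i_r\in J_r\setminus(J_1\cup\dots\cup J_{r-1})$. Let $J$ be the union of these sets.

Adjoin the coordinates of $y$ to $\mathbb Q$. The resulting field has transcendence degree at most $m$. Then, for $r=1,\dots,m+1$, adjoin the coordinates of the vectors $v_i$, $i\in J_r$, which have not yet been used, taking $v_{i_r}$ last. Each vector raises the degree by at most $m$. By admissibility,
$$v_{i_r}=\Big(y-\sum_{i\in J_r\setminus\{i_r\}}t_iv_i\Big)\Big/\Big(1-\sum_{i\in J_r\setminus\{i_r\}}t_i\Big)$$
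for at most $m-1$ real numbers $t_i$. So $v_{i_r}$ raises the degree by at most $m-1$.

The final degree is therefore at most $m+m|J|-(m+1)<m|J|$. This contradicts the algebraic independence of the coordinates of $(v_i)_{i\in J}$. $\square$

### 5.3 A reminder on optimal plans and convex functions

Optimality always refers to the quadratic cost.

- **(M1)** ([18]; [19, theorem 5.10].) Let $\mu,\nu$ be laws carried by compact sets $A,B\subset\mathbb R^d$. There are finite convex functions on $\mathbb R^d$ with
$$\psi(s)=\max_{y\in B}\big(\langle s,y\rangle-\varphi(y)\big),\qquad\varphi(y)=\max_{s\in A}\big(\langle s,y\rangle-\psi(s)\big),$$
such that every optimal plan is carried by the pairs $(s,y)$ with $y\in\partial\psi(s)$ and $s\in\partial\varphi(y)$. In particular, if $\psi$ is differentiable $\mu$-a.e., the optimal plan is unique and is induced by $\nabla\psi$.

- **(M2)** ([19, theorem 5.20 and corollary 5.23].) A weak limit of optimal plans carried by a fixed compact set is optimal. Consequently, let $\mu$ be compactly supported, and suppose that every finite convex function is differentiable $\mu$-a.e. If $\nu_n\to\nu$ weakly within a fixed compact set, the optimal maps from $\mu$ to $\nu_n$ converge in $\mu$-probability to the optimal map from $\mu$ to $\nu$.

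- **(M3)** ([20]; see also [1].) For a finite convex function $\varphi$ on $\mathbb R^d$ and $1\le j\le d$, the Borel set where $\partial\varphi$ has dimension at least $j$ has $\sigma$-finite $(d-j)$-dimensional Hausdorff measure.

- **(M4)** ([16, theorem 24.5].) Let finite convex functions $\varphi_n$ converge pointwise to a finite function $\varphi$ on an open convex set. If $y_n\to y$ in this set, $s_n\in\partial\varphi_n(y_n)$, and $\varphi$ is differentiable at $y$, then $s_n\to\nabla\varphi(y)$.
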